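# Fast-Forwarding the Periodic KdV Solution Operator with Bounded Non-Linear Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear dispersive equation with constant coefficients on the circle can be advanced to any time with two fast Fourier transforms. We prove that, up to logarithmic factors, the Korteweg–de Vries (KdV) equation costs no more. Let the initial condition be a real, mean-zero trigonometric polynomial of degree at most $N$ in a fixed compact subset of $H^{-1}$, for example an $L^2$ ball of any radius. Then the solution at any time $t$ can be computed to $L^2$ accuracy $\varepsilon$ with $N\,\mathrm{polylog}(N(2+|t|)/\varepsilon)$ bit operations, in polylogarithmically many parallel rounds. For uniformly analytic data, the whole cost is polynomial in $\log(2+|t|)$ and $\log(1/\varepsilon)$. The method writes the solution as the exponential of a non-linear operator that is *bounded independently of time and resolution*, and evaluates it by a short recurrence with one shared cell. The constants, and a finite table used by the algorithm, depend on the compact set and are not made explicit.

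## 1 Introduction

An initial value problem (IVP) is usually solved by passing through all intermediate times. The Airy equation $u_t=-u_{xxx}$ is an exception: one takes a Fourier transform, multiplies by phases, and transforms back. The cost is nearly linear in the number of modes, and the time and accuracy enter only through their numbers of digits. We ask whether a non-linear PDE with large, rough data can share this property.

**Neural Operators** Neural operators model the map from an initial condition to a later state directly (Li et al., 2020; Gupta et al., 2021). Our starting point is the Padé exponential model of Anonymous (n.d.). It builds this map from exponentials of learned operators $\mathcal L$, each evaluated by an inverse-free recurrence with shared parameters inside a multiwavelet transform. Periodic KdV is its first benchmark. The evidence that KdV has a compact representation of this kind is experimental, and the gradient bounds proved there for linear $\mathcal L$ grow like $\exp(\|\mathcal L\|)$.

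**Exponential Operators** The obvious generator, $t$ times the KdV vector field, has size about $|t|N^3$ on $N$ modes. However, logarithms are not unique. For the Airy equation, reducing each phase modulo $2\pi$ gives a generator of norm at most $\pi$. Action-angle coordinates permit the same reduction for KdV. The difficulty is computational, because these coordinates come from inverse spectral theory and the phases depend on the input. We show that the angles and the inverse transform are never needed. One fast circuit for the *actions*, together with its derivatives, supplies both the phases and the bounded generator.

**Solvers for KdV** Low-regularity integrators have algebraic error bounds on a fixed time interval, such as order $s$ in the time step, up to a logarithm, for $H^s$ data with $0<s\le1$ (Li & Wu, 2022). Their number of steps is at least proportional to $t$. For the Benjamin–Ono equation, Alama Bronsard et al. (2024) use an explicit solution formula to obtain a scheme with $O(N^3)$ operations at any time. They point out that no such formula is available for KdV. We know of no earlier complexity bound for periodic KdV with general data that is polylogarithmic in $t$ and $1/\varepsilon$. Appendix A discusses further work.

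**Our Contributions** (*i*) We compute the KdV solution operator on band-limited data in a fixed compact subset of $H^{-1}$ with near-linear cost in $N$ and polylogarithmic cost in $t$ and $1/\varepsilon$ (Theorem 2). The bound counts bit operations, and the parallel depth is polylogarithmic. (*ii*) The main tools are a near-linear multi-resolution circuit for the actions and their gradients, and a well-conditioned regression for the frequencies. (*iii*) We deduce long-time complexity bounds for analytic and Sobolev data (Corollary 1). The results are theoretical, and we report no experiments.

## 2 Operators for the KdV Initial Value Problem

Section 2.1 states the problem, Section 2.2 collects the published facts that we use, and Section 2.3 gives the model and the main theorem.

### 2.1 Initial Value Problem

On $\mathbb R/\mathbb Z$ we consider

$$u_t=-u_{xxx}+6uu_x. \tag{1}$$

The benchmark form $u_t=-0.5uu_x-u_{xxx}$ differs by a rescaling of $u$. All functions have mean zero, and they are real unless called complex. A non-zero mean is removed by the Galilean symmetry.

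We write $\|q\|=\|\partial_x^{-1}q\|_{L^2}$ for the norm of $H^{-1}$. Equation (1) defines a global flow $S_t$ on this space (Kappeler & Topalov, 2006). Let $E_N$ be the trigonometric polynomials of degree at most $N$, and let $P_N$ be the projection onto $E_N$.

**Operator Problem** Fix a compact set $\mathcal A\subset H^{-1}$. Any closed ball of $H^s$ with $s>-1$ qualifies. Given $u\in\mathcal A\cap E_N$, $t\in\mathbb R$ and $0<\varepsilon\le1/2$, compute $S_tu$ within $\varepsilon$ in $L^2$. Put

$$\ell=\log_2\big(N(2+|t|)/\varepsilon\big).$$

Constants $C,c>0$ depend only on $\mathcal A$. The notation $\ell^{O(1)}$ means $C$ times an absolute power of $\ell$.

### 2.2 Action-Angle Coordinates

The following facts are due to Kappeler & Pöschel (2003), Kappeler et al. (2005), Kappeler & Topalov (2006) and Kappeler & Molnar (2016). See in particular Theorems 1.1 and 1.2 and Section 2 of the last paper.

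**(F1)** There is a real-analytic diffeomorphism $\Phi=(z_n)_{n\ge1}$ from $H^{-1}$ onto the complex sequences with $\sum|z_n|^2/n<\infty$. It restricts to a real-analytic diffeomorphism from $L^2$ onto those with $\sum n|z_n|^2<\infty$. The *actions* are $I_n=|z_n|^2$. With $\nabla$ the $L^2$ gradient, the flow of

$$Y_n=\partial_x\nabla I_n$$

multiplies $z_n$ by $e^{-i\tau}$ and fixes the other coordinates. For a real sequence $\theta$, let $R_\theta$ be the map that multiplies every $z_n$ by $e^{-i\theta_n}$. One has $\frac12\|u\|_{L^2}^2=\sum2\pi nI_n$, so the translation $u\mapsto u(\cdot+y)$ is $R_\theta$ with $\theta_n=2\pi ny$.

**(F2)** $S_tu=R_{t\omega(u)}u$, where the frequencies $\omega_n$ depend only on the actions. On compact subsets of $H^{-1}$, $|\omega_n|\le Cn^3$. The map $u\mapsto(\omega_n-(2\pi n)^3)_n$ is real-analytic from $L^2$ to the bounded sequences.

**(F3)** Let $\Delta(\lambda,u)$ be the trace of the monodromy matrix of $-\psi''+u\psi=\lambda\psi$, extended analytically to $u\in H^{-1}$. It is invariant under every $R_\theta$. The zeros $\lambda_0<\lambda_1^-\le\lambda_1^+<\lambda_2^-\le\cdots$ of $\Delta^2-4$ are real and continuous in $u$. The *gaps* are $G_0=(-\infty,\lambda_0]$ and $G_n=[\lambda_n^-,\lambda_n^+]$. Off the gaps, $\Delta^2-4$ has a canonical square root $\rho(\lambda,u)$, holomorphic in $\lambda$ and jointly continuous, with $\rho(k^2,0)=-2i\sin k$ for $\operatorname{Re}k>0$. For a positively oriented contour $\Gamma_n$ that surrounds $G_n$ and neither meets nor surrounds another gap,

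$$I_n=\frac1\pi\oint_{\Gamma_n}\frac{\lambda\,\partial_\lambda\Delta(\lambda,u)}{\rho(\lambda,u)}\,d\lambda. \tag{2}$$

**Notation** Let $\mathrm{Tor}(u)$ be the set of all $R_\theta u$, and put $K=\bigcup_{u\in\mathcal A}\mathrm{Tor}(u)$. This set is compact, being a continuous image of $\mathcal A\times(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$. Let $K_r$ be its open $r$-neighborhood in complex $H^{-1}$.

### 2.3 Exponential Operator Approximations

We write $e^{\tau X}$ for the flow of a non-linear operator $X$. The first statement is a direct consequence of (F1) and (F2), and is proved in Appendix B.

**Theorem 1.** *There are $r,\Lambda>0$ with the following property. For every real sequence $\theta$ with $\sup|\theta_n|\le4$, the maps $R_\theta$ and*

$$X_\theta=\sum_n\theta_n\,\partial_x\nabla I_n$$

*extend holomorphically to $K_r$, where they and their differentials are bounded by $\Lambda$. On $K$ we have $e^{\tau X_\theta}=R_{\tau\theta}$. In particular, for $u\in K$ and any $t$, choosing $\theta_n\equiv t\omega_n(u)\pmod{2\pi}$ gives $S_tu=e^{X_\theta}u$.*

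Thus, once $\theta$ is fixed, neither the generator nor its gradient grows with time or resolution. All dependence on $t$ is carried by the bounded numbers $\theta_n$, which we call *gates*.

**Gated Exponential Model** The model works in $E_M$ with $M=O(N\ell)$. It uses an arithmetic circuit whose outputs $\tilde I_1,\dots,\tilde I_M$ approximate the actions (Appendix C).

1. *Frequencies.* Find numbers $a_n$ by a least-squares fit of $\sum a_n\partial_x\nabla\tilde I_n(u)$ to the velocity $-u_{xxx}+6uu_x$. Modes with negligible action are omitted.
2. *Gates.* Reduce $ta_n$ modulo $2\pi$ to obtain $\theta_n$.
3. *Recurrence.* Form the shared cell $\mathcal C_\theta=\partial_x\nabla\sum_{n\le M}\theta_n\tilde I_n$, which is one backward pass through the circuit. Starting from $v=u$, take $1/h$ steps of a constant length $h$. In each step, set $V_1=\dots=V_{p+1}=v$, repeat the simultaneous update

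$$V_i\leftarrow v+h\sum_{j=1}^p\alpha_{ij}\,\mathcal C_\theta(V_j),\qquad 1\le i\le p+1, \tag{3}$$

   $p=O(\ell)$ times, and replace $v$ by $V_{p+1}$.

The scalars $\alpha_{ij}$ are fixed in advance. Let $c_1,\dots,c_p$ be the Gauss–Legendre nodes of $[0,1]$, and let $c_{p+1}=1$. Then $\alpha_{ij}$ is the integral over $[0,c_i]$ of the $j$-th Lagrange polynomial of these $p$ nodes.

**Theorem 2.** *For every compact $\mathcal A\subset H^{-1}$ there is a deterministic algorithm with the following guarantee. Given $N\ge1$, $t\in\mathbb R$, $0<\varepsilon\le1/2$ and the Fourier coefficients of $u\in\mathcal A\cap E_N$, it returns a trigonometric polynomial $v$ of degree $O(N\ell)$ with*

$$\|v-S_tu\|_{L^2}\le\varepsilon.$$

*It performs $N\ell^{O(1)}$ operations on fixed-point numbers of $\ell^{O(1)}$ bits, in $\ell^{O(1)}$ parallel rounds. The recurrence calls its shared cell $O(\ell^2)$ times.*

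The proof is in Appendix D. The inputs are read to $\ell^{O(1)}$ binary places. The algorithm depends on $\mathcal A$ through a finite table of rational numbers, which is the same for all $N$, $t$ and $\varepsilon$. There is no other precomputation.

## 3 Consequences

**Optimality in the resolution** Let $\mathcal A$ be the $L^2$ ball of radius $R$, and let $\varepsilon<R/2$. Suppose that a deterministic algorithm, run on $u=0$, never reads the coefficient of $\cos2\pi mx$ for some $m\le N$. It then gives the same output on $\sqrt2R\cos2\pi mx$. The two solutions are at distance $R$, since $S_t$ preserves the $L^2$ norm. Hence at least $N$ coefficients must be read, and Theorem 2 is optimal on such balls up to the factor $\ell^{O(1)}$.

**Data that are not band-limited** Truncating the input gives the following bounds.

**Corollary 1.** *Fix $R,a,s>0$, and put $Z=(2+|t|)/\varepsilon$. Given access to the Fourier coefficients of $u$, the solution $S_tu$ can be computed within $\varepsilon$ in $L^2$ using*

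1. *$(\log Z)^{O(1)}$ bit operations, if $|\hat u_m|\le Re^{-a|m|}$ for all $m$;*
2. *$Z^{1/s}(\log Z)^{O(1)}$ bit operations, if $\|u\|_{H^s}\le R$.*

*In both cases $(\log Z)^{O(1)}$ parallel rounds suffice. The constants depend on $R$ and on $a$ or $s$.*

The proof is in Appendix E. For analytic data, $n$ binary digits of the solution at time $2^n$ thus take time polynomial in $n$. For Sobolev data with $s>1$, the total cost is sublinear in $t$.

## 4 Future Directions and Conclusion

On band-limited data in a compact subset of $H^{-1}$, the periodic KdV solution operator has the complexity of its linear part, up to logarithms. It is realized by a design in the spirit of the Padé model: a multi-resolution cell, shared across a short recurrence with fixed scalar coefficients. The additional ingredient is a set of gates computed from the input.

We have not optimized the power of $\ell$, and our constants come from compactness. Their growth with the size of the data remains open, and it governs the small-dispersion limit. The defocusing cubic Schrödinger equation is a natural next case. The proof relies on integrability and says nothing about equations such as Kuramoto–Sivashinsky. We also do not show that training would find the cell constructed here.

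## References

Y. Alama Bronsard, X. Chen, and M. Dolbeault. Spectrally accurate fully discrete schemes for some nonlocal and nonlinear integrable PDEs via explicit formulas. arXiv:2412.13480, 2024.

M. Alexis and C. Thiele. Nonlinear Fourier series. arXiv:2611.26477, 2026.

Anonymous. Non-linear operator approximations for initial value problems. Manuscript under double-blind review, n.d.

Y. Atia and D. Aharonov. Fast-forwarding of Hamiltonians and exponentially precise measurements. *Nature Communications*, 8, 2017.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

D. Bilman, P. Nabelek, and T. Trogdon. Computation of large-genus solutions of the Korteweg–de Vries equation. *Physica D*, 449, 2023.

E. Candès, L. Demanet, and L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Modeling & Simulation*, 7, 2009.

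J. Cao, B. Li, Y. Wu, and F. Yao. Computing rough solutions of the KdV equation below $L^2$. arXiv:2506.21969, 2025.

P. Chartier, J. Makazaga, A. Murua, and G. Vilmart. Multi-revolution composition methods for highly oscillatory differential equations. *Numerische Mathematik*, 128, 2014.

A. Dutt, L. Greengard, and V. Rokhlin. Spectral deferred correction methods for ordinary differential equations. *BIT*, 40, 2000.

H. Flaschka and D. W. McLaughlin. Canonically conjugate variables for the Korteweg–de Vries equation and the Toda lattice with periodic boundary conditions. *Progress of Theoretical Physics*, 55, 1976.

G. Gupta, X. Xiao, and P. Bogdan. Multiwavelet-based operator learning for differential equations. *NeurIPS*, 2021.

T. Kappeler, C. Möhr, and P. Topalov. Birkhoff coordinates for KdV on phase spaces of distributions. *Selecta Mathematica*, 11, 2005.

T. Kappeler and J.-C. Molnar. On the extension of the frequency maps of the KdV and the KdV2 equations. arXiv:1605.06690, 2016.

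T. Kappeler and J. Pöschel. *KdV & KAM*. Springer, 2003.

T. Kappeler and P. Topalov. Global wellposedness of KdV in $H^{-1}(\mathbb T,\mathbb R)$. *Duke Mathematical Journal*, 135, 2006.

B. Li and Y. Wu. An unfiltered low-regularity integrator for the KdV equation with solutions below $H^1$. arXiv:2206.09320, 2022.

Z. Li et al. Fourier neural operator for parametric partial differential equations. arXiv:2010.08895, 2020.

E. Michielssen and A. Boag. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. *IEEE Transactions on Antennas and Propagation*, 44, 1996.

F. Rousset and K. Schratz. Convergence error estimates at low regularity for time discretizations of KdV. arXiv:2102.11125, 2021.

A. M. Savchuk and A. A. Shkalikov. Sturm–Liouville operators with singular potentials. *Mathematical Notes*, 66, 1999.

E. Trubowitz. The inverse problem for periodic potentials. *Communications on Pure and Applied Mathematics*, 30, 1977.

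S. Wahls and H. V. Poor. Fast numerical nonlinear Fourier transforms. *IEEE Transactions on Information Theory*, 61, 2015.

## A Related Work

**Spectral and rough-data solvers** Rousset & Schratz (2021) and Cao et al. (2025) analyze KdV schemes at low regularity, the latter below $L^2$. Bilman et al. (2023) evaluate periodic and finite-genus solutions without time stepping, through Riemann–Hilbert problems. Fast products of transfer matrices underlie the fast nonlinear Fourier transforms of Wahls & Poor (2015); see Alexis & Thiele (2026) for the discrete theory. Lemma 4 uses the same idea, with an error bound of arbitrary precision.

**Borrowed ideas** The term fast-forwarding comes from Hamiltonian simulation (Atia & Aharonov, 2017). Discarding whole periods of a fast flow is also the basis of multi-revolution methods (Chartier et al., 2014). The actions (2) go back to Flaschka & McLaughlin (1976), and the link between analyticity and gap decay behind Lemma 1 to Trubowitz (1977). We use the quasi-derivatives of Savchuk & Shkalikov (1999), the butterfly scheme of Michielssen & Boag (1996) and Candès et al. (2009), and the cheap gradients of Baur & Strassen (1983). Iteration (3) is Picard iteration for Gauss collocation, as in Dutt et al. (2000).

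## B Proof of Theorem 1

Regard the sequence space in (F1) as a real Hilbert space. A real-analytic map defined near a compact set has a bounded holomorphic extension to the complex balls of some fixed radius about its points. Apply this to $\Phi$ near $K$ and to $\Psi=\Phi^{-1}$ near $\Phi(K)$.

Multiplication by $(e^{-i\theta_n})$ is an isometry that preserves $\Phi(K)$, and so is its complexification. For small $r$, therefore,

$$R_\theta=\Psi\circ e^{-i\theta}\circ\Phi,\qquad X_\theta(q)=d\Psi(\Phi(q))\big[(-i\theta_nz_n(q))_n\big]$$

are holomorphic and bounded on $K_r$, uniformly in $\theta$. Halving $r$ and using Cauchy's estimate bounds their differentials. The remaining assertions follow from (F1) and (F2). □

Below we decrease $r$ finitely many times. We also enlarge $\Lambda\ge1$ so that every $R_\theta$ is $\Lambda$-Lipschitz on $K$.

For $u\in K$ put $\mu_n=I_n(u)/n$, so that $\sum\mu_n\le C$. The differentials of $\Phi$ and $\Psi$ are bounded on $K$ and $\Phi(K)$, and $\Psi$ is Lipschitz on $\Phi(K)$. Hence, for real $a,\theta,\theta'$,

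$$c\sum a_n^2\mu_n\le\Big\|\sum a_nY_n(u)\Big\|^2\le C\sum a_n^2\mu_n, \tag{4}$$

$$\|R_\theta u-R_{\theta'}u\|^2\le C\sum|e^{-i\theta_n}-e^{-i\theta_n'}|^2\mu_n. \tag{5}$$

If $u$ is smooth, differentiating (F2) at $t=0$ gives

$$Y:=-u_{xxx}+6uu_x=\sum\omega_nY_n(u). \tag{6}$$

**Lemma 1.** *For $N\ge1$ and $0<\delta\le1/2$, every $M\ge CN\log(N/\delta)$ has the following property. For all $u\in K\cap E_N$, all real $\theta$ and all $n$,*

$$\|(1-P_M)R_\theta u\|_{L^2}\le\delta,\qquad\|(1-P_M)Y_n(u)\|\le\delta,\qquad\sum_{n>M}n^6\mu_n\le\delta. \tag{7}$$

*Proof.* The map $y\mapsto u(\cdot+y)$ is entire. Its value lies within $(e^{2\pi N|\operatorname{Im}y|}-1)\|u\|$ of the real translate $u(\cdot+\operatorname{Re}y)\in K$. It therefore lies in $K_r$ on a strip $|\operatorname{Im}y|\le c/N$.

Let $F$ be $R_\theta$ or $Y_n$. Both commute with real translations by (F1), and both are bounded on $K_r$. The $m$-th Fourier coefficient of $F(u(\cdot+y))$ equals $e^{2\pi imy}\widehat{F(u)}_m$ for real $y$, and hence on the whole strip. Taking $y=\pm ic/N$ gives

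$$|\widehat{F(u)}_m|\le C|m|e^{-2\pi c|m|/N}.$$

Similarly, $z_n(u(\cdot+y))=e^{-2\pi iny}z_n(u)$, and the extension of $z_n$ is bounded by $C\sqrt n$. Thus $\mu_n\le Ce^{-4\pi cn/N}$. Summing the tails proves (7). □

## C Multi-Resolution Circuit for the Actions

In this appendix $\delta>0$ is a target accuracy with $\log(M/\delta)=O(\ell)$. Circuits have real constants and binary gates $+,-,\times$; complex numbers are pairs of reals. A circuit is *efficient* on a set of inputs if it has size $M\ell^{O(1)}$ and depth $\ell^{O(1)}$, and all its constants and gate values are at most $\exp(\ell^{O(1)})$.

Efficiency survives composing $\ell^{O(1)}$ circuits. It also survives forward and reverse differentiation. Indeed, the size grows by a constant factor and the depth by at most a logarithmic factor. Each derivative is a sum, over paths in the circuit, of products of gate values, so it too is at most $\exp(\ell^{O(1)})$.

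### C.1 Transfer matrices and contours

**Lemma 2.** *Let $q$ be complex with $\|q\|\le C$.*

*(a) The function $\Delta$ is holomorphic in $(\lambda,q)$, and $|\Delta(k^2,q)|\le Ce^{|\operatorname{Im}k|}$.*

*(b) Let $q$ have degree at most $M$, let $U\subset[0,1]$ be an interval, and suppose $|k|\le CM$ and $|U||\operatorname{Im}k|\le C$. Then the transfer matrix of $(\psi,\psi')$ across $U$ for $-\psi''+q\psi=k^2\psi$ has norm at most $CM^2$.*

*(c) For every $\gamma>0$ there are $r,n_0$ such that $|\Delta(k^2,\tau q)-2\cos k|\le\gamma$ whenever $q\in K_r$, $0\le\tau\le1$, $\operatorname{Re}k\ge n_0$ and $|\operatorname{Im}k|\le2$.*

*Proof.* Put $Q=\partial_x^{-1}q$. The vector $(\psi,\psi'-Q\psi)$ solves a linear system with matrix

$$\begin{pmatrix}Q&1\\-\lambda-Q^2&-Q\end{pmatrix},$$

whose $L^1$ norm is bounded for bounded $\lambda$. Its monodromy has trace $\Delta$. This gives holomorphy, and the bounds needed for $|k|\le1$.

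For $|k|\ge1$, the vector $y=(\psi,(\psi'-Q\psi)/k)$ solves

$$y'=\Big(kJ+QD-\frac{Q^2}{k}E\Big)y,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad E=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

The Hermitian part of $kJ$ has norm $|\operatorname{Im}k|$. By Gronwall's inequality, $y$ grows across $U$ by at most $Ce^{|U||\operatorname{Im}k|}$. This proves (a). In (b) we have $\|Q\|_\infty\le C\sqrt M$, so each of the two changes of variables costs a factor at most $CM$.

For (c), write the fundamental matrix as $e^{kJx}G(x)$. Since $DJ=-JD$,

$$G'=\big(W'+O(|Q|^2/|k|)\big)G,\qquad W(x)=\int_0^xQ(x')e^{-2kJx'}D\,dx'.$$

Gronwall's inequality gives $\|G\|_\infty+\|G'\|_{L^1}\le C$. Integration by parts then gives $|G(1)-\mathrm{Id}|\le C(\|W\|_\infty+1/|k|)$. Split $Q$ at frequency $m$ and integrate the low part by parts to get

$$\|W\|_\infty\le C_m/|k|+C\|(1-P_m)q\|.$$

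Since $K$ is compact, the last term is uniformly small on $K_r$ for large $m$ and small $r$. Then take $n_0$ large. The same estimates apply to $\tau q$, and $\Delta=\operatorname{tr}(e^{kJ}G(1))$. □

The low gaps move with the input, so we cover $K$ by finitely many *charts*. A chart specifies contours $\Gamma_n$ and reference potentials $v_n$. For $n>n_0$ these are always $v_n=0$ and $\Gamma_n=\{(n\pi+\zeta)^2:|\zeta|=1\}$. For $n\le n_0$, the $\Gamma_n$ are circles and the $v_n$ are trigonometric polynomials, all with rational data.

**Lemma 3.** *There are $r,n_0$, a finite list of charts, and a test that assigns a chart to each $u\in K\cap E_N$ in $O(N)$ operations, such that the following holds. For all $n$ and all complex $q$ within distance $r$ of $\mathrm{Tor}(u)$,*

$$I_n(q)=\frac1\pi\oint_{\Gamma_n}\frac{\lambda\,\partial_\lambda\Delta(\lambda,q)}{\rho(\lambda,v_n)}(1+\chi)^{-1/2}d\lambda,\qquad\chi=\frac{\Delta(\lambda,q)^2-\Delta(\lambda,v_n)^2}{\Delta(\lambda,v_n)^2-4}. \tag{8}$$

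*Moreover, $|\chi|\le1/4$ and $|\rho(\lambda,v_n)|\ge c$ on an annulus around $\Gamma_n$. For $n>n_0$ this annulus is $1/2\le|\zeta|\le2$.*

*Proof.* **High modes.** On $1/2\le|\zeta|\le2$ we have $|\sin(n\pi+\zeta)|\ge c$. Lemma 2(c), with $\gamma$ small, gives $|\chi|\le1/4$ there along the whole path $\tau q$, $0\le\tau\le1$.

For real $q$, no zero of $\Delta^2-4$ enters the annulus along this path. Thus $\Gamma_n$ continues to surround only $G_n$. By continuity, $\rho(\lambda,q)=\rho(\lambda,0)(1+\chi)^{1/2}$ with the principal root, and (2) gives (8).

**Low modes.** Fix $w\in K$. For $n\le n_0$, choose a circle around $G_n(w)$ that surrounds no other gap, and a closed annulus about it that avoids all gaps. Let $\beta>0$ be the minimum of $|\Delta(\lambda,w)^2-4|$ on these annuli.

By Lemma 2(a), $\Delta$ is Lipschitz in $q$ on bounded sets, and by (F3) it is constant on $\mathrm{Tor}(w)$. Hence there is $r_w>0$ such that

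$$|\Delta(\lambda,q)^2-\Delta(\lambda,w)^2|\le\beta/10$$

on the annuli, for all complex $q$ within $r_w$ of $\mathrm{Tor}(w)$. Choose a rational trigonometric polynomial $v$ with $\|v-w\|<r_w/(8\Lambda)$, and take $v_n=v$ for $n\le n_0$. Then $|\chi|\le2/9$.

A real $q$ in this neighborhood is joined to $v$ inside it by a segment, a path in the torus, and another segment. The same continuity argument therefore proves (8).

Finitely many of the balls $\|u-v\|<r_w/(8\Lambda)$ cover $K$. Computing the distances to their centers at fixed precision, we find a chart with $\|u-v\|<r_w/(4\Lambda)$. Then $\mathrm{Tor}(u)$ lies within $3r_w/8$ of $\mathrm{Tor}(w)$. It remains to take $r\le r_w/2$ for every chosen chart.

Finally, both sides of (8) are holomorphic on each ball of radius $r$ centered on $\mathrm{Tor}(u)$. They agree at its real points, and hence on the ball. □

### C.2 Fast evaluation

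**Lemma 4.** *Fix $\zeta\in\mathbb C$ with $|\zeta|\le C$. There is an efficient circuit that computes all the values $\Delta((n\pi+\zeta)^2,q)$, $0\le n\le M$, within $\delta$, for every complex $q$ of degree at most $M$ with $\|q\|\le C$. Its outputs are holomorphic polynomials in the coefficients of $q$.*

*Proof.* Let $L$ be a power of two with $4M\le L<8M$. Let $T_U(\xi)$ be the transfer matrix across $U$ at $k=\xi+\zeta$.

At level $j=\log_2L,\dots,0$, pair every dyadic interval $U\subset[0,1]$ of length $2^{-j}$ with every dyadic panel $\Pi\subset[0,L]$ of length $2^j$. There are $L$ pairs at each level. For each pair we store approximations of $T_U$ at the $p$ Chebyshev points of $\Pi$. Let $e_j$ be the largest error at level $j$.

**Interpolation.** By Lemma 2(b), $T_U$ is bounded by $B=CM^2$ on the disc of radius $2|\Pi|$ about the center of $\Pi$. Its Taylor polynomial of degree less than $p$ therefore has error $CB4^{-p}$ on $\Pi$. The Lebesgue constant is at most $p$, so interpolating the stored values gives $T_U$ on $\Pi$ within

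$$\bar e_j=pe_j+CpB4^{-p}.$$

**Merging.** If $U$ has left and right halves $U_1,U_2$, then $T_U=T_{U_2}T_{U_1}$. Evaluate the two interpolants from the parent panel at the new nodes, and multiply. This takes $O(p^2)$ operations per pair. It gives $e_{j-1}\le3B\bar e_j$ as long as $\bar e_j\le B$.

**Leaves.** On $U=[x_i,x_i+1/L]$, put $x=x_i+y/L$. The equation becomes $\psi_{yy}=f\psi$, with

$$f(y)=L^{-2}\big(q(x_i+y/L)-k^2\big).$$

Since $\sum|\hat q_m|\le CM^{3/2}$, we have $|f|\le C$ on the complex disc $|y|\le2$. The fundamental matrix is bounded there as well.

The first $p$ Taylor coefficients of $f$, for all $x_i$ together, require $p$ FFTs of length $L$. Those of the fundamental matrix follow from the differential equation in $O(p^2)$ operations per node. Summing at $y=1$ and undoing the scaling gives $e_{\log_2L}\le CL2^{-p}$.

**Conclusion.** At level zero, evaluate the interpolants at $\xi=n\pi$ and take traces. The error is at most

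$$(CpB)^{\log_2L+2}\,2^{-p}.$$

For $p=\lceil C\ell^2\rceil$ this is at most $\delta$, and the provisos $\bar e_j\le B$ hold. The size is $L\ell^{O(1)}$ and the depth is $\ell^{O(1)}$. All intermediate values are at most $\exp(\ell^{O(1)})$, by the bounds above. □

**Proposition 1.** *For each chart there is a circuit with real outputs $\tilde I_1,\dots,\tilde I_M$ and the following property. Suppose $u$ is assigned that chart. On the set of $q\in E_M$ within $r/2$ of $\mathrm{Tor}(u)$, the circuit is efficient and*

$$|\tilde I_n(q)-I_n(q)|\le\delta,\qquad\|\partial_x\nabla\tilde I_n(q)-P_MY_n(q)\|\le\delta. \tag{9}$$

*Proof.* First let $q$ be complex, of degree at most $M$, and within $r$ of the torus. Use the variable $\zeta$ in (8) for $n>n_0$, and $\lambda$ for $n\le n_0$. By Lemmas 2(a) and 3, the integrand is holomorphic and bounded by $CM^2$ on a fixed annulus. The trapezoidal rule with $O(\ell)$ nodes therefore attains any prescribed error $2^{-O(\ell)}$.

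At each node, replace $(1+\chi)^{-1/2}$ by $O(\ell)$ terms of its binomial series. Replace the derivative of $\Delta$ by a difference quotient with step $\gamma=2^{-O(\ell)}$. If the values of $\Delta$ have error $\gamma^2$, this quotient has error $C\gamma$.

All required values come from $O(\ell)$ copies of Lemma 4. Each shift $\zeta$ serves all the high modes at once. A low-mode node $\lambda$ is handled with $n=0$ and $\zeta=\sqrt\lambda$. The reference values $\Delta(\lambda,v_n)$ and the required reciprocals are constants of the circuit.

We obtain holomorphic polynomials within $c\delta$ of $I_n$, for any prescribed small $c$. At a real $q$ within $r/2$ of the torus, Cauchy's estimate bounds the differential of the error by $2c\delta/r$. Since $\|\partial_xg\|=\|g\|_{L^2}$ and $\|g\|\le\|g\|_{L^2}$, this gives the gradient bound. Taking real parts completes the proof. □

## D Proof of Theorem 2

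Put

$$\delta=\Big(\frac{\varepsilon}{C_1N(2+|t|)}\Big)^{12},$$

with $C_1$ large. Choose $M=O(N\ell)$ as in Lemma 1, with $M\ge\max(2N,n_0)$. Select a chart for $u$, and take the circuit of Proposition 1 with accuracy $\delta/2$. We first work in exact arithmetic.

### D.1 Frequencies and gates

Compute numbers $\tilde\mu_n$ with $|\tilde\mu_n-\mu_n|\le\delta$, and put

$$\mathcal S=\{n\le M:\tilde\mu_n\ge2\delta\}.$$

For $n\le M$ outside $\mathcal S$, we have $\mu_n<3\delta$. For $n\in\mathcal S$, choose a power of two $s_n$ with $1\le s_n^2\tilde\mu_n<4$. Then $1/2\le s_n^2\mu_n\le6$ and $s_n\le C\delta^{-1/2}$.

Define linear maps from Euclidean $\mathbb R^{\mathcal S}$ to $H^{-1}$ by

$$Ab=\sum_{n\in\mathcal S}b_ns_nY_n(u),\qquad\tilde Ab=\sum_{n\in\mathcal S}b_ns_n\,\partial_x\nabla\tilde I_n(u).$$

By (4), the singular values of $A$ lie in $[c,C]$. By (7) and (9), corresponding columns differ by at most $C\sqrt\delta$, so $\|A-\tilde A\|\le C\sqrt{M\delta}$. For large $C_1$, the singular values of $\tilde A$ also lie in a fixed interval $[c,C]$.

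Let $b_n^*=\omega_n/s_n$. By (F2), $|b^*|\le CM^3$. Equations (4), (6) and (7) give

$$\|Y-Ab^*\|^2\le C\sum_{n\notin\mathcal S}n^6\mu_n\le CM^7\delta.$$

Hence $\|Y-\tilde Ab^*\|\le CM^{7/2}\sqrt\delta$. The least-squares solution of $\tilde Ab\approx Y$ is therefore within $CM^{7/2}\sqrt\delta$ of $b^*$.

For a small constant $\kappa$, the iteration

$$b\leftarrow b+\kappa\tilde A^{\mathsf T}(Y-\tilde Ab)$$

contracts to that solution at a fixed rate. Starting from zero, $O(\ell)$ iterations bring it within $\sqrt\delta$.

Each iteration is an efficient circuit. The vector $Y\in E_{2N}$ is computed by FFT, and applying $\tilde A$ is one reverse differentiation. Applying its adjoint is one forward differentiation, because

$$(\tilde A^{\mathsf T}g)_n=s_n\,d\tilde I_n(u)[\partial_x^{-1}g]\qquad(g\in E_M).$$

With $a_n=s_nb_n$, we conclude that

$$\sum_{n\in\mathcal S}(a_n-\omega_n)^2\mu_n\le CM^7\delta. \tag{10}$$

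For $n\in\mathcal S$, subtract a multiple of $2\pi$ from $ta_n$ to obtain $\theta_n\in[-4,4]$. Set all other $\theta_n$ to zero. Use (10) on $\mathcal S$, and bound the phase difference by $2$ elsewhere. Then (5) and (7) give

$$\|R_\theta u-S_tu\|\le C(1+|t|)M^{7/2}\sqrt\delta. \tag{11}$$

### D.2 Recurrence

Let $v(\tau)=R_{\tau\theta}u$. This curve solves $v'=X_\theta(v)$ and stays in $\mathrm{Tor}(u)$. By (7), $\|(1-P_M)v(\tau)\|\le\delta$. By (9),

$$\|\mathcal C_\theta(q)-P_MX_\theta(q)\|\le4M\delta \tag{12}$$

for $q\in E_M$ within $r/2$ of the torus. Fix a constant step $h\le\min\{1/(4\Lambda),r/(8\Lambda)\}$ with $1/h$ an integer.

We first note that $\sum_j|\alpha_{ij}|\le1$. To see this, let $f$ be the polynomial of degree less than $p$ with $f(c_j)=\operatorname{sign}\alpha_{ij}$. Gauss quadrature is exact for $f^2$, so $\int_0^1f^2\le1$. Therefore $\sum_j|\alpha_{ij}|=\int_0^{c_i}f\le1$.

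Consider a step starting at $\tau_0$. By Theorem 1 and Picard's existence theorem, $v$ extends holomorphically to $|\tau-\tau_0|<4h$ with values in $K_r$. On the real step, $X_\theta(v(\tau))$ is thus within $C4^{-p}$ of a polynomial of degree less than $p$. The weights integrate such polynomials exactly, so

$$v(\tau_0+c_ih)=v(\tau_0)+h\sum_j\alpha_{ij}X_\theta\big(v(\tau_0+c_jh)\big)+O(4^{-p}). \tag{13}$$

Choose $p=O(\ell)$ with $4^{-p}\le\delta$. Let $e$ be the error at the start of the step. Let $d_m$ be the largest value of $\|V_i-v(\tau_0+c_ih)\|$ after $m$ updates.

Apply $P_M$ to (13), subtract it from (3), and use (12) and $\|dX_\theta\|\le\Lambda$. As long as $d_m<r/2$,

$$d_0\le e+r/8,\qquad d_{m+1}\le e+d_m/4+CM\delta.$$

If $e$ and $CM\delta$ are at most $r/8$, induction gives $d_m\le r/3$ for every $m$. It follows that $d_p\le\frac43e+CM\delta$.

The initial error is zero and the number of steps is constant. For large $C_1$, the smallness conditions therefore persist, and the output $v\in E_M$ satisfies

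$$\|v-R_\theta u\|\le CM\delta. \tag{14}$$

This takes $p^2/h=O(\ell^2)$ calls to the cell. Every call is made in the region where its circuit is efficient.

On $E_M$ we have $\|\cdot\|_{L^2}\le2\pi M\|\cdot\|$. Combining (11), (14) and the $L^2$ tail bound in (7) gives

$$\|v-S_tu\|_{L^2}\le C(1+|t|)M^{9/2}\sqrt\delta.$$

Since $M\le CN\log(N/\delta)$, the right side is at most $\varepsilon/2$ for large $C_1$.

### D.3 Finite precision

Consider a circuit of depth $d$ whose exact values are bounded by $B$. Perturb every input, constant and gate by at most $\eta$. By induction on the depth, the outputs change by at most $(2B+2)^d\eta$, provided this number is at most one. An efficient circuit can therefore be evaluated to accuracy $2^{-O(\ell)}$ with fixed-point numbers of $\ell^{O(1)}$ bits.

The algorithm consists of three efficient circuits, for the actions, the regression and the recurrence. Between them it makes discrete choices, each of which tolerates rounding:

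- The chart test has a fixed margin.
- The set $\mathcal S$ and the scales $s_n$ are defined from the computed $\tilde\mu_n$. These only need to be within $\delta$ of $\mu_n$.
- Any multiple of $2\pi$ that leaves $|\theta_n|\le4$ may be subtracted. A further error $\delta$ in each $\theta_n$ changes $R_\theta u$ by at most $C\delta$, by (5).

Thus (10), (11) and (14) persist with different constants, and the final error is at most $\varepsilon$.

It remains to produce the constants of the circuits. Apart from the finite table, they are built from rational numbers, $\pi$, roots of unity, Chebyshev and Gauss nodes, values of elementary functions, and the reference values $\Delta(\lambda,v_n)$ and $\rho(\lambda,v_n)$.

Each constant can be computed independently in $\ell^{O(1)}$ bit operations. The Gauss nodes require standard polynomial root finding. For the low modes, the reference discriminants come from the Taylor series of a fixed linear differential equation, and the sign of $\rho$ is continued around each circle from one stored sign. For the high modes, the reference values are $\pm2\cos\zeta$ and $\mp2i\sin\zeta$.

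The total is $N\ell^{O(1)}$ operations in $\ell^{O(1)}$ parallel rounds. □

## E Proof of Corollary 1

Each class of data is compact in $L^2$, hence in $H^{-1}$, and is preserved by $P_N$. On such a class, $\Phi$ is Lipschitz in the $L^2$ version of (F1), and so is $u\mapsto(\omega_n-(2\pi n)^3)_n$ by (F2). The inverse of $\Phi$ is Lipschitz on the compact set of all rotated coordinates. Therefore

$$\|S_tu-S_tu'\|_{L^2}\le C(1+|t|)\|u-u'\|_{L^2}.$$

Choose $N$ so that the right side is at most $\varepsilon/2$ for $u'=P_Nu$. In the analytic case $N=O(\log Z)$ suffices, and in the Sobolev case $N=O(Z^{1/s})$ suffices. Apply Theorem 2 to $P_Nu$ with accuracy $\varepsilon/2$. In both cases $\ell=O(\log Z)$, which gives the stated bounds. □
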